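# Maximization of Projective Volume: the Optimal Approximation Factor at Deterministic Sublinear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *$r$-projective volume* of a matrix is the product of its $r$ largest singular values. Submatrices that maximize it generate accurate CUR low rank approximations. Luan, Pan, and Svadlenka maximized it locally in Symmetric Positive Semidefinite (SPSD) matrices and globally, up to a bounded factor, in matrices of rank $r$. How closely can one approach the global maximum when the rank is arbitrary? For the $K\times K$ submatrices of an SPSD matrix, where $K\ge 10r$, we reach it within a factor of $(1+\epsilon)(K/r)^r$, deterministically and at sublinear cost. Conversely, for every fixed integer $c=K/r\ge2$ and every $\gamma>0$, the factor $(c-\gamma)^r$ cannot be achieved in polynomial time unless the randomized Exponential Time Hypothesis fails. Under this hypothesis the optimal base of the exponent is thus exactly $c$ for all integers $c\ge10$, and reading the whole matrix does not improve it. We also obtain the exact approximation threshold for the sum of the $r$ largest eigenvalues.

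## 1. Introduction

**1.1. The problem of maximal projective volume.** Let $W$ be an $n\times n$ SPSD matrix and let $r\le K<n$. For a set $\mathcal I$ of $K$ indices write

$$V(\mathcal I):=\prod_{a=1}^r\lambda_a(W_{\mathcal I,\mathcal I}),\qquad V_{\max}:=\max_{|\mathcal I|=K}V(\mathcal I),\qquad c:=K/r,$$

where $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. By [LPS19, Lemma 8.1], $V_{\max}$ is the largest $r$-projective volume of any $K\times K$ submatrix, principal or not. Call $\mathcal I$ *$h$-maximal* if $hV(\mathcal I)\ge V_{\max}$. Call it *locally $h$-maximal* if replacing one of its indices cannot increase $V(\mathcal I)$ by more than a factor of $h$.

Osinsky and Zamarashkin [OZ18] showed that maximizing projective volume with $K>r$ improves the error bounds of CUR Low Rank Approximation (LRA). Luan, Pan, and Svadlenka [LPS19] studied its maximization at *sublinear cost*, that is, with far fewer than $n^2$ operations when $K\ll n$. In their Part II they compute a locally $(1+\epsilon)$-maximal set for any SPSD input. In their Part III they obtain global guarantees for Cross-Approximation (C–A) iterations, but only for inputs of rank $r$ and their small perturbations.

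Local maximality suffices for the CUR error bound. Still, the two parts leave a basic question between them: *which global factor $h$ can be guaranteed for inputs of arbitrary rank, and is anything lost by insisting on sublinear cost?*

**1.2. Our results.** For $c\ge10$ we compute a $(1+\epsilon)c^r$-maximal set deterministically. For $K=O(r)$ this takes $O(nr^4\epsilon^{-1}\log K)$ operations (Main Result 1). The algorithm exchanges one index at a time, but it increases an auxiliary function rather than $V$.

For every $c>1$ we also prove that a locally 1-maximal set is $(c+2+\frac{2}{c-1})^r$-maximal (Main Result 2). The same theorem gives a global guarantee for the algorithm of [LPS19].

An elementary argument in the Appendix shows that no deterministic sublinear cost algorithm beats $c^r$. The harder statement concerns algorithms that read all entries. For every integer $c\ge2$, polynomial time does not suffice for the factor $(c-\gamma)^r$, assuming the randomized Exponential Time Hypothesis (Main Result 3). Informally, one cannot tell whether a list of unit vectors contains $cr$ vectors that nearly form a tight frame in dimension $r$, or whether any $cr$ of them capture hardly more energy in $r$ dimensions than orthonormal vectors do.

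Under the same hypothesis we obtain two further thresholds.

- A C–A step selects $K$ columns of a matrix $X$ with large $r$-projective volume. Taking $W=X^TX$ shows that the best polynomial time factor for this task has base exactly $\sqrt c$, for integers $c\ge10$.
- Replacing the product in $V$ by the sum gives sparse Principal Component Analysis (PCA) with $r$ components on a common support. Choosing the $K$ largest diagonal entries achieves the factor $c$. This is optimal for every integer $c\ge2$.

We do not determine the threshold for projective volume when $c<10$ or when $c$ is not an integer.

**1.3. Related works.** Three special cases have been studied extensively.

*The case $K=r$* is volume maximization. Greedy selection is analyzed in [CM09], and hardness within a factor exponential in $r$ is proved in [CM13]. Nikolov [N15] achieved essentially $e^r$. His dual solution, combined with our Lemma 2.1, gives essentially $(ec)^r$ for projective volume in polynomial time. This is the best bound for fixed $c$ that we can extract from earlier work, and we know of no earlier lower bound that grows with $c$ in this regime. The function $\Gamma_p$ of Section 3 is Nikolov's.

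*The case $\operatorname{rank}W=r$* is D-optimal design. For exchange algorithms and their global guarantees see [MSTX19] and [OK26]. As in [MSTX19], we turn a local optimum into a dual certificate. Local search with an auxiliary objective is the non-oblivious local search of [KMSV98].

*The case $r=1$* is sparse PCA. It can be approximated within $\min\{\sqrt K,n^{1/3}\}$, and every constant factor is hard under the Small Set Expansion hypothesis [CPR16]. In particular our lower bound needs large $r$. See [LX24] for sums of singular values of submatrices, and [HM13] for hardness of finding many vectors in a small subspace under the same hypothesis.

Our reduction starts with birthday repetition [AIM14], [BKRW17]. Lemmas 9.1 and 9.2 adapt Manurangsi's counting argument for densest subgraphs [M17]. That argument counts objects lying entirely inside a small set, whereas eigenvalues also respond to partial overlaps. We bridge this gap with the blowing-up lemma [AGK76]. Placing Hadamard matrices on the members of a set system follows [FMT12], and separating first occurrences of points from repeated ones follows [BGIKS08].

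**1.4. Organization of the paper.** Part I (Sections 2 and 3) collects matrix inequalities. In Part II we state the upper bounds in Section 4, prove them in Sections 5 and 6, and estimate the cost in Section 7. Part III (Sections 8–11) proves the lower bound. The Appendix gives hard inputs for sublinear cost algorithms.

# PART I. BACKGROUND MATERIAL

## 2. Basic definitions and two lemmas

Write $[n]:=\{1,\dots,n\}$. Let $\|\cdot\|$ and $\|\cdot\|_F$ be the spectral and Frobenius norms, $\preceq$ the semidefinite order, and $v_r(M)$ the $r$-projective volume of $M$. Recall that $v_r(AB)\le v_r(A)v_r(B)$. On SPSD matrices $v_r$ is monotone, and it is at least the determinant of the compression to any $r$-dimensional subspace.

For the analysis only, write $W=X^TX$, where $X$ has columns $x_1,\dots,x_n\in\mathbb R^n$. The matrix

$$M_{\mathcal I}:=\sum_{i\in\mathcal I}x_ix_i^T$$

has the same nonzero eigenvalues as $W_{\mathcal I,\mathcal I}$, and so $V(\mathcal I)=v_r(M_{\mathcal I})$.

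**Lemma 2.1.** *For every positive definite $G$ and every index set $\mathcal J$,*

$$V(\mathcal J)\le v_r(G)\Big(\frac1r\sum_{j\in\mathcal J}x_j^TG^{-1}x_j\Big)^r.$$

*Proof.* Submultiplicativity gives $v_r(M_{\mathcal J})\le v_r(G)\,v_r(G^{-1/2}M_{\mathcal J}G^{-1/2})$. Bound the last factor by the arithmetic–geometric mean inequality. ∎

**Lemma 2.2.** *Let $z_1\ge\dots\ge z_m\ge0$ have sum $\tau>0$. If $p\le m$ and $z_1\le\tau/p$, then $z_1\cdots z_p\ge(\tau/m)^p$.*

*Proof.* Scale so that $\tau=m$, and put $b:=m/p$ and $u:=z_p$. Then $u>0$, since otherwise $\tau\le(p-1)b<m$. The numbers $z_1,\dots,z_p$ lie in $[u,b]$, and their mean is at least $b-(b-1)u$.

On $[u,b]$ we have $1/z\le(u+b-z)/(ub)$. Hence the mean of their reciprocals is at most 1. So their harmonic mean, and therefore their geometric mean, is at least 1. ∎

## 3. A smoothed volume

Let $\varphi(t):=t$ for $0\le t\le1$ and $\varphi(t):=1+\ln t$ for $t\ge1$. For a sequence $z=(z_1\ge z_2\ge\dots\ge0)$ of length at least $p$, define

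$$\ln\Gamma_p(z):=\inf_{\nu>0}F(\nu),\qquad F(\nu):=p\ln\nu-p+\sum_i\varphi(z_i/\nu).$$

For an SPSD matrix $Z$, we write $\Gamma_p(Z)$ for the value at its eigenvalues.

**Lemma 3.1.** (Cf. [N15].) *Write $\tau:=\sum_iz_i$.*

*(a) $\Gamma_p$ is nondecreasing in each argument. If $0<z_i\le z_i'$ for all $i$, then $\Gamma_p(z')\le\Gamma_p(z)\prod_i(z_i'/z_i)$.*

*(b) $\Gamma_p(z)\ge z_1\cdots z_p$, and $\Gamma_p(z)=0$ if $z_p=0$.*

*(c) If $0<z_1\le\tau/p$, then $\Gamma_p(z)=(\tau/p)^p$.*

*(d) If $p\ge2$, $z_p>0$, and $z_1\ge\tau/p$, then $\Gamma_p(z)=z_1\Gamma_{p-1}(z_2,z_3,\dots)$.*

*Proof.* Claim (a) holds because $t\varphi'(t)=\min\{t,1\}\in[0,1]$. For (b), use $\varphi(t)\ge\max\{0,1+\ln t\}$, and let $\nu\to0$ if $z_p=0$.

The derivative of $F$ with respect to $\ln\nu$ is $p-\sum_i\min\{z_i/\nu,1\}$, which is nondecreasing. In case (c) it vanishes at $\nu=\tau/p$.

In case (d) it is nonnegative at $\nu=z_1$, and so is the corresponding derivative for $\Gamma_{p-1}(z_2,\dots)$. Both infima can therefore be restricted to $\nu\le z_1$, where the two functions differ by $\ln z_1$. ∎

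**Lemma 3.2.** *Let $M=\begin{pmatrix}A&C\\C^T&B\end{pmatrix}$ be SPSD with eigenvalues $\lambda_a$. Let $A$ be a nonsingular $k\times k$ block and put $Z:=B-C^TA^{-1}C$. Then*

$$\det(A)\,\Gamma_p(Z)\le\lambda_1\cdots\lambda_k\,\Gamma_p(\lambda_{k+1},\lambda_{k+2},\dots).$$

*Proof.* First let $M$ be nonsingular, and let $z_i$ be the eigenvalues of $Z$. The matrix $M-\operatorname{diag}(O,Z)$ has rank $k$, and so $z_i\ge\lambda_{k+i}$. The identity $\det M=\det A\det Z$ gives

$$\det(A)\prod_i(z_i/\lambda_{k+i})=\lambda_1\cdots\lambda_k.$$

Now apply Lemma 3.1(a).

For singular $M$, apply this to $M+\xi I$, for which the left-hand side is no smaller. Let $\xi\downarrow0$. The right-hand side converges to its value at $M$ because the infima over $\xi$ and $\nu$ commute. ∎

# PART II. MAXIMIZATION AT SUBLINEAR COST

## 4. Upper Bounds: Main Results

We count operations in exact arithmetic. As is customary, we charge $O(K^3)$ for a $K\times K$ symmetric eigenproblem.

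**Theorem 4.1 (Main Result 1).** *Suppose that $W$ is an $n\times n$ SPSD matrix, $10r\le K<n$, and $0<\epsilon\le1$. Then the output $\mathcal I$ of Algorithm 1 satisfies*

$$V_{\max}\le(1+\epsilon)(K/r)^r\,V(\mathcal I).$$

*The algorithm reads $O(nrK\epsilon^{-1}\log K)$ entries and performs $O((nr+K^2)rK^2\epsilon^{-1}\log K)$ operations.*

**Theorem 4.2 (Main Result 2).** *Suppose that $r\le K<n$, $h\ge1$, $V(\mathcal I)>0$, and $\mathcal I$ is locally $h$-maximal. Write $f:=h(K+1)/(K-r+1)$. Then*

$$V_{\max}\le\big((2f-1)K/r\big)^r\,V(\mathcal I).$$

*For $h=1$ and $c>1$ the base is at most $c(c+1)/(c-1)=c+2+\frac2{c-1}$.*

## 5. Proof of Main Result 1

Projective volume ignores all but $r$ eigenvalues. Our objective takes the product of some $k$ large eigenvalues and rewards the sum of all the others. For an SPSD matrix $M$ define

$$\Psi_k(M):=(4/3)^k\lambda_1\cdots\lambda_k\,\Gamma_{r-k}(\lambda_{k+1},\lambda_{k+2},\dots),\qquad\Psi(M):=\max_{0\le k<r}\Psi_k(M).$$

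By Lemma 3.1, $\Psi$ is monotone, and it is positive exactly when $\operatorname{rank}M\ge r$. For such a matrix fix a maximizing $k$ and write

$$p:=r-k,\qquad\nu:=\frac1p\sum_{a>k}\lambda_a.\tag{5.1}$$

The weight $4/3$ creates the following margins.

**Lemma 5.1.** *(i) If $p\ge2$, then $\lambda_{k+1}\le\nu/2$.*

*(ii) $\Psi(M)=(4/3)^k\lambda_1\cdots\lambda_k\nu^p$.*

*(iii) If $k\ge1$, then $\lambda_k\ge\nu/3$.*

*Proof.* Let $p\ge2$ and $x:=\lambda_{k+1}/\nu$. If $x\ge1$, then Lemma 3.1(d) gives $\Psi_{k+1}=\frac43\Psi_k$, which is impossible. So $x<1$, and Lemma 3.1(c) evaluates both $\Psi_k$ and $\Psi_{k+1}$:

$$1\ge\frac{\Psi_{k+1}}{\Psi_k}=\frac43x\Big(1+\frac{1-x}{p-1}\Big)^{p-1}\ge\frac43x(2-x).$$

This proves (i). Claim (ii) follows from Lemma 3.1(c), whose hypothesis is automatic for $p=1$.

For (iii) we may assume that $y:=\lambda_k/\nu<1$. Then Lemma 3.1(c) also evaluates $\Psi_{k-1}$:

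$$1\ge\frac{\Psi_{k-1}}{\Psi_k}=\frac3{4y}\Big(1-\frac{1-y}{p+1}\Big)^{p+1}\ge\frac{3(1+y)^2}{16y}.$$

Hence $y\ge1/3$. ∎

Now take $M=M_{\mathcal I}$, which has at most $K$ nonzero eigenvalues. Lemma 2.2, applied to $\lambda_{k+1},\dots,\lambda_K$, gives

$$V(\mathcal I)\ge\lambda_1\cdots\lambda_k\Big(\frac{p\nu}{K-k}\Big)^p.\tag{5.2}$$

Let $u_a$ be orthonormal eigenvectors of $M$. For $j\in[n]$ define

$$g_j:=\sum_{a\le k}\frac{(u_a^Tx_j)^2}{\lambda_a},\qquad t_j:=\frac1\nu\Big(W_{jj}-\sum_{a\le k}(u_a^Tx_j)^2\Big),$$

$$\alpha_j:=t_j+\tfrac13g_j,\qquad\beta_j:=t_j+\tfrac54g_j.\tag{5.3}$$

We have $u_a^Tx_j=\lambda_a^{-1/2}w_a^TW_{\mathcal I,j}$, where $w_a$ is the corresponding unit eigenvector of $W_{\mathcal I,\mathcal I}$. Thus the scores (5.3) depend only on the diagonal and on $K$ rows of $W$. Also $\sum_{i\in\mathcal I}g_i=k$ and $\sum_{i\in\mathcal I}t_i=p$, and so

$$\sum_{i\in\mathcal I}\beta_i=r+k/4,\qquad\min_{i\in\mathcal I}\beta_i\le\frac{5r}{4K}\le\frac18.\tag{5.4}$$

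> **Algorithm 1: Exchange with two scores**
>
> **Input:** an SPSD matrix $W$, integers $r$ and $K$ with $10r\le K<n$, and $0<\epsilon\le1$.
>
> **Output:** a set $\mathcal I$ of $K$ indices.
>
> **Initialization:** Put $\eta:=\epsilon/(6K)$. Perform $r$ steps of Cholesky factorization, always pivoting on the largest diagonal entry. If a pivot vanishes, then $V_{\max}=0$; return any set. Otherwise let $\mathcal I$ consist of the pivot indices and any $K-r$ other indices.
>
> **Computations:**
> 1. Compute a maximizing $k$, the numbers (5.1), and the scores (5.3).
> 2. Find $i\in\mathcal I$ with the least $\beta_i$ and $j\notin\mathcal I$ with the largest $\alpha_j$.
> 3. If $\alpha_j\le\beta_i+\eta$, return $\mathcal I$. Otherwise replace $i$ by $j$ and go to step 1.

**Lemma 5.2.** *Every exchange multiplies $\Psi(M_{\mathcal I})$ by at least $1+0.9\eta$.*

*Proof.* Since $\Psi$ is monotone, we may shorten $x_j$ until $\alpha_j=\beta_i+\eta$. Abbreviate $g:=g_i$, $t:=t_i$, $g':=g_j$, and $t':=t_j$. By (5.4) and $\eta\le1/60$, we have $\beta_i\le1/8$ and $\alpha_j\le1/7$. Hence

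$$g\le1/10,\qquad t'\le1/7,\qquad g'\le3/7.$$

In the eigenbasis write $M=\operatorname{diag}(D,\nu B)$, where $D=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\operatorname{tr}B=p$. Write

$$x_i=(D^{1/2}a,\sqrt\nu\,b),\qquad x_j=(D^{1/2}a',\sqrt\nu\,b').$$

The squared norms of $a,b,a',b'$ are $g,t,g',t'$. The matrix $M':=M-x_ix_i^T+x_jx_j^T$ has leading block $D^{1/2}AD^{1/2}$ and Schur complement $\nu Z$, where

$$A=I-aa^T+a'a'^T,\qquad C=a'b'^T-ab^T,\qquad Z=B-bb^T+b'b'^T-C^TA^{-1}C.$$

Here $A\succeq(1-g)I$, $\det A\ge(1-g)(1+g')$, and $\|C\|_F^2\le2(gt+g't')$.

Put $\Delta:=\operatorname{tr}Z-p$. Since $t'-t=\eta+\frac54g-\frac13g'$, we obtain

$$\Delta\ge\eta+\frac g{1-g}\Big(\frac54-\frac54g-2t\Big)-g'\Big(\frac13+\frac{2t'}{1-g}\Big)\ge\eta+\frac g{1-g}-\frac23g'.$$

The last step uses $\frac54g+2t\le2\beta_i\le\frac14$ and $\frac13+\frac{20}{63}\le\frac23$. Consequently

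$$\Delta\ge-\frac27,\qquad1+\Delta\ge\Big(\frac1{1-g}+\eta\Big)\Big(1-\frac23g'\Big).$$

If $p\ge2$, then Lemma 5.1(i) gives $\|Z\|\le\frac12+\frac17<\frac67\le\operatorname{tr}Z/p$. So for every $p\ge1$, Lemma 3.1(c) gives $\Gamma_p(\nu Z)=\nu^p(1+\Delta/p)^p\ge\nu^p(1+\Delta)$. Lemmas 3.2 and 5.1(ii) now yield

$$\frac{\Psi(M')}{\Psi(M)}\ge\det(A)(1+\Delta)\ge\big(1+\eta(1-g)\big)(1+g')\Big(1-\frac23g'\Big).$$

The product of the last two factors is at least 1 because $g'\le1/2$. ∎

Thus the rank of $M_{\mathcal I}$ stays at least $r$, and the algorithm terminates.

*Proof of the volume bound in Theorem 4.1.* At termination let

$$G:=\operatorname{diag}(3\lambda_1,\dots,3\lambda_k,\nu,\dots,\nu)$$

in the eigenbasis of $M_{\mathcal I}$. Then $\alpha_j=x_j^TG^{-1}x_j$. By Lemma 5.1(iii), $v_r(G)=3^k\lambda_1\cdots\lambda_k\nu^p$.

Let $|\mathcal J|=K$. On $\mathcal J\cap\mathcal I$ use $\alpha_j\le\beta_j$. Pair the indices of $\mathcal J\setminus\mathcal I$ with those of $\mathcal I\setminus\mathcal J$ and use the stopping condition. By (5.4),

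$$\sum_{j\in\mathcal J}\alpha_j\le r+k/4+K\eta.$$

Since $e^{K\eta}\le1+\epsilon$, Lemma 2.1 gives

$$V(\mathcal J)\le(1+\epsilon)(3e^{1/4})^k\lambda_1\cdots\lambda_k\nu^p.$$

Furthermore

$$\Big(\frac{K-k}p\Big)^p=c^p\Big(1+\frac{k(1-1/c)}p\Big)^p\le c^pe^{k(1-1/c)}.$$

Combine these bounds with (5.2) and obtain

$$V(\mathcal J)\le(1+\epsilon)\big(3e^{5/4-1/c}\big)^kc^{\,r-k}\,V(\mathcal I).$$

Finally, $3e^{5/4-1/c}\le c$ because $ce^{1/c}\ge c+1\ge11>3e^{5/4}$. ∎

## 6. Proof of Main Result 2

Let $M=M_{\mathcal I}$ have eigenpairs $(\lambda_a,u_a)$. Fix $j\notin\mathcal I$ and put $M^+:=M+x_jx_j^T$.

Project the $K+1$ vectors that define $M^+$ onto its leading $r$-dimensional eigenspace. Call the projections $y_i$ and write $A:=\sum_iy_iy_i^T$, so that $\det A=v_r(M^+)$ on this subspace. The numbers $y_i^TA^{-1}y_i$ sum to $r$. Deleting the vector with the least such number therefore multiplies the determinant by at least $1-r/(K+1)$. Local maximality now gives

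$$v_r(M^+)\le f\,v_r(M).$$

Put $g:=\sum_{a\le r}(u_a^Tx_j)^2/\lambda_a$ and $t:=\lambda_r^{-1}\sum_{a>r}(u_a^Tx_j)^2$. We bound $v_r(M^+)$ from below in two ways.

- Compression to the span of $u_1,\dots,u_r$ gives $v_r(M^+)\ge(1+g)v_r(M)$.
- We have $M^+\succeq\sum_{a<r}\lambda_au_au_a^T+x_jx_j^T$. The projective volume of the latter matrix is the Gram determinant of $r$ vectors, and it is at least $t\,v_r(M)$.

Hence $g+t\le2f-1$.

Obtain $G$ from $M$ by raising all eigenvalues below $\lambda_r$ to $\lambda_r$. Then $v_r(G)=V(\mathcal I)$ and $x_j^TG^{-1}x_j=g+t\le2f-1$. For $i\in\mathcal I$ we have $x_ix_i^T\preceq G$, and so $x_i^TG^{-1}x_i\le1\le2f-1$. Lemma 2.1 completes the proof. ∎

## 7. Complexity Analysis

Let $\mu$ be the largest principal $r\times r$ minor of $W$. The $r$ initial pivots define a minor of size at least $\mu/(r!)^2$; see [CM09] and [LPS19, Theorem 7.4]. By Lemma 3.1(b), the initial value of $\Psi$ is at least as large.

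By Lemma 5.1(ii) and (5.2), at all times

$$\Psi(M_{\mathcal I})\le(4K/3)^rV(\mathcal I)\le(4K/3)^r\binom Kr\mu.$$

The second inequality holds because $V(\mathcal I)$ is at most the sum of the principal $r\times r$ minors of $W_{\mathcal I,\mathcal I}$. Lemma 5.2 thus bounds the number of exchanges by $O(r\eta^{-1}\log K)=O(rK\epsilon^{-1}\log K)$.

Initialization reads $O(nK)$ entries and takes $O(nK+nr^2)$ operations. Each iteration reads one new row. It uses $O(K^3)$ operations for the eigenproblem and for the evaluation of all $\Psi_k$ by Lemma 3.1(c),(d). It uses $O(nKr)$ operations for the scores. This completes the proof of Theorem 4.1.

**Remark 7.1.** The exchanges of [LPS19] only increase $V$. Started from our output, they stop after $O(r\epsilon^{-1}\log c)$ steps. The resulting set satisfies both Theorem 4.1 and the CUR error bound of [LPS19, Theorem 6.2].

# PART III. THE LOWER BOUND

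## 8. Overview

The *randomized Exponential Time Hypothesis* (rETH) implies that no randomized algorithm with bounded error decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$. The passage from variables to clauses is the sparsification lemma of [IPZ01].

Write $S(\mathcal I):=\sum_{a\le r}\lambda_a(W_{\mathcal I,\mathcal I})$ and $S_{\max}:=\max_{|\mathcal I|=K}S(\mathcal I)$.

**Theorem 8.1 (Main Result 3).** *Fix an integer $c\ge2$ and $0<\gamma<1$, and assume rETH. Then no randomized polynomial time algorithm, given $r$ and a rational SPSD matrix with unit diagonal, finds with probability at least $2/3$ a set $\mathcal I$ of size $K=cr$ such that*

$$V(\mathcal I)\ge(c-\gamma)^{-r}V_{\max}.$$

*The same holds for the requirement $S(\mathcal I)\ge S_{\max}/(c-\gamma)$.*

The second bound is tight for every integer $c\ge2$. Indeed, the set $\mathcal I$ of the $K$ largest diagonal entries satisfies $cS(\mathcal I)\ge\operatorname{tr}W_{\mathcal I,\mathcal I}\ge S_{\max}$.

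We use the PCP theorem of nearly linear size in the following form.

**Theorem 8.2.** ([D07], with the bounded occurrence reduction of [PY91].) *There are positive constants $a_0,d_0,\beta_0$ and a polynomial time map with the following properties. It takes a 3-CNF formula with $m$ clauses, $m$ large, to a 3-CNF formula $\psi$ with $N$ variables, where $m\le N\le m(\log m)^{a_0}$. Every variable occurs in at most $d_0$ clauses of $\psi$. If the input is satisfiable, then so is $\psi$ (the* yes case*). Otherwise every assignment violates at least $\beta_0N$ clauses of $\psi$ (the* no case*).*

The condition $N\ge m$ can be ensured by taking disjoint copies.

From $\psi$ we construct a random family of sets of equal size, called edges. In the yes case some edges cover about $r$ points, nearly all of them exactly $c$ times. In the no case any $K$ edges are nearly disjoint. We then place an orthonormal basis on each edge.

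Hereafter $c$ is fixed, $N$ is sufficiently large, and

$$\ell:=\Big\lfloor\frac N{(\log N)^{a_0+2}}\Big\rfloor,\qquad q:=N^\ell,\qquad R:=2^{N^{3/4}},\qquad\delta:=N^{-1/8}.$$

Let $L$ be the power of 2 with $\sqrt N\le L<2\sqrt N$.

## 9. Consistent Arrays of Literals

Let $\Lambda$ be the set of the $2N$ literals. A *conflict* is a pair of opposite literals, or the set of the negations of the literals of a clause. A sequence or array of literals is *consistent* if its set of entries contains no conflict. Throughout this section we assume the no case.

**Lemma 9.1.** *Let $\kappa(P)$ be the number of consistent sequences in $P^\ell$. If $P,Q\subseteq\Lambda$ and $|P|+|Q|\le2N$, then $\kappa(P)\kappa(Q)\le2^{-N^{0.99}}q^2$.*

*Proof.* Assume $|P|\ge|Q|$ and put $\theta:=\beta_0/(4d_0)$. If $|P|\le(1-\theta)N$, then the product is at most $(1-\theta)^{2\ell}q^2$, which suffices.

Otherwise take a maximal family of disjoint conflicts in $P$, and let it have $s$ members. The remaining literals of $P$ contain no conflict. They assign values to all but at most $\theta N+3s$ variables, and any extension of this assignment violates at most $d_0(\theta N+3s)$ clauses. Hence $s\ge\theta N$.

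Let $\pi:=\kappa(P)/|P|^\ell$. Draw a Poisson number, with mean $\ell/2$, of uniform elements of $P$. This number is at most $\ell$ with probability at least $1/2$, and so the sample is consistent with probability at least $\pi/2$.

The elements of $P$ occur in the sample independently, each with probability at least $1-e^{-\ell/(4N)}\ge\ell/(8N)$. Therefore

$$\pi\le2\exp\big(-\theta N(\ell/8N)^3\big)\le2^{-N^{0.99}}.$$

Finally, $\kappa(P)\kappa(Q)\le\pi(|P||Q|)^\ell\le\pi q^2$. ∎

**Lemma 9.2.** (Cf. [M17].) *Let $\mathcal B\subseteq\Lambda^\ell$ and $|\mathcal B|\ge q$. Then the fraction $\alpha$ of the pairs in $\mathcal B^2$ whose concatenation is consistent is at most $2^{-N^{0.9}}$.*

*Proof.* Put $t:=\lceil5N^{0.01}\rceil$. Count the tuples $(y_1,\dots,y_t,y_1',\dots,y_t')\in\mathcal B^{2t}$ in which all $t^2$ concatenations $y_iy_j'$ are consistent. Two applications of Jensen's inequality show that there are at least $\alpha^{t^2}|\mathcal B|^{2t}$ of them.

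For such a tuple let $P$ and $Q$ be the sets of literals occurring in the $y_i$ and in the $y_j'$, respectively. No literal of $Q$ is opposite to a literal of $P$, and so $|P|+|Q|\le2N$. There are at most $2^{4N}$ pairs $(P,Q)$. By Lemma 9.1 the number of tuples is at most

$$2^{4N}\big(2^{-N^{0.99}}q^2\big)^t\le2^{-N}|\mathcal B|^{2t}.$$

Hence $\alpha\le2^{-N/t^2}\le2^{-N^{0.9}}$. ∎

Consider arrays $z\in\Lambda^{2\times\ell}$ with rows numbered 0 and 1. For $s\in\{0,1\}^\ell$ let

$$z(s):=(z_{s_1,1},\dots,z_{s_\ell,\ell})\in\Lambda^\ell.$$

Say that $\mathcal B\subseteq\Lambda^\ell$ *captures* $z$ if $z$ is consistent and $z(s)\in\mathcal B$ for at least a fraction $1/R$ of all $s$. In the yes case the $q$ sequences of true literals would capture at least $q^2$ arrays. In the no case even much larger sets capture far fewer.

**Lemma 9.3.** *A set $\mathcal B$ with $|\mathcal B|\le Rq$ captures at most $q^2/R$ arrays.*

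*Proof.* Put $\rho:=N^{7/8}$. Let $\mathcal B'$ consist of the sequences within Hamming distance $\rho$ of $\mathcal B$. If necessary, enlarge it to have $q$ elements. Then $|\mathcal B'|\le Rq(2N\ell)^\rho$.

Fix a captured array $z$. Let $d(s)$ be the Hamming distance from $s$ to $\{s':z(s')\in\mathcal B\}$. For uniform $s$, McDiarmid's inequality bounds each of the probabilities $\Pr[d\ge\mathbb Ed+\xi]$ and $\Pr[d\le\mathbb Ed-\xi]$ by $e^{-2\xi^2/\ell}$. Since $\Pr[d=0]\ge1/R$, it follows that

$$\mathbb Ed\le\sqrt{\ell\ln(R)/2}\le0.6\rho,\qquad\Pr[d>\rho]\le1/4.$$

Let $\bar s$ be the complement of $s$. For at least half of all $s$, both $z(s)$ and $z(\bar s)$ lie in $\mathcal B'$. Their concatenation is consistent, and the triple $(s,z(s),z(\bar s))$ determines $z$. By Lemma 9.2, the number of captured arrays is therefore at most

$$2\cdot2^{-N^{0.9}}|\mathcal B'|^2\le2^{-N^{0.9}+O(N^{7/8}\log N)}q^2\le q^2/R.\qquad∎$$

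## 10. A Random Family of Edges

Our *points* are the pairs $(y,u)\in\Lambda^\ell\times[q]$. Call $y$ the *cell* of such a point. Put

$$r:=L\big\lfloor(1-1/N)q^2/L\big\rfloor,\qquad K:=cr,\qquad T:=4^\ell(2N)^Lq^2.$$

Perform $T$ independent trials. In each trial choose, uniformly and independently,

$$z\in\Lambda^{2\times\ell},\qquad s_1,\dots,s_L\in\{0,1\}^\ell,\qquad u_1,\dots,u_L\in[q],$$

and form the points $(z(s_i),u_i)$. If $z$ is consistent and these $L$ points are distinct, they make up an *edge*. Edges are indexed by their trials. A *matching* is a family of pairwise disjoint edges.

**Lemma 10.1.** *In the yes case, with probability $1-o(1)$, some set of $q^2$ points contains $c$ matchings of $r/L$ edges each, with no trial used twice.*

*Proof.* Let $\sigma$ be the set of true literals of a satisfying assignment, and put $\Omega:=\sigma^\ell\times[q]$. Scan the trials and build the matchings one after another. Accept an edge if it lies in the set $U\subseteq\Omega$ not yet covered by the current matching. The density of $U$ in $\Omega$ is always at least $1/N$.

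A new trial has $z\in\sigma^{2\times\ell}$ with probability $4^{-\ell}$, and such an array is consistent. Given $z$, let $p_z$ be the probability that one sampled point falls in $U$. The mean of $p_z$ over $\sigma^{2\times\ell}$ is the density of $U$.

Every single point has probability at most $1/q$. Hence the $L$ points are distinct and lie in $U$ with probability at least $\max\{p_z-L/q,0\}^L$. By Jensen's inequality, the trial is accepted with probability at least

$$4^{-\ell}(1/N-L/q)^L\ge4^{-\ell}(2N)^{-L}.$$

So the expected number of trials needed is at most $(cr/L)4^\ell(2N)^L\le cT/L$. By Markov's inequality, $T$ trials fail to suffice with probability at most $c/L$. ∎

**Lemma 10.2.** *In the no case, with probability $1-o(1)$, every family of $f\le K$ edges covers at least $(1-2\delta)Lf-E$ points, where $E:=Lq^2/\sqrt R$.*

*Proof.* We establish two events, using the bound $R^{\delta L}\ge2^{N^{9/8}}$.

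*First event: for every $\mathcal B$ with $|\mathcal B|\le Rq$, fewer than $q^2/\sqrt R$ edges have $\delta L$ or more points with cells in $\mathcal B$.*

Fix $\mathcal B$. By Lemma 9.3, a trial selects a captured array with probability at most $4^{-\ell}/R$. A consistent array that is not captured produces $\delta L$ or more such points with probability at most $2^LR^{-\delta L}\le4^{-\ell}/R$.

The number of edges in question is thus binomial, with mean at most $2(2N)^Lq^2/R=o(q^2/\sqrt R)$. By the Chernoff bound it reaches $q^2/\sqrt R$ with probability at most $2^{-q^2/\sqrt R}$. There are at most $2^{N^2Rq}$ sets $\mathcal B$, and $N^2R^{3/2}=o(q)$. So the first event has probability $1-o(1)$.

Next, given a set of $f$ trials, list their $fL$ points in order of generation. Call an item of the list a *light repeat* if it equals an earlier item and at most $q/\sqrt R$ earlier items share its cell.

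*Second event: for all $f\ge1$, every set of $f$ trials has fewer than $\delta fL$ light repeats.*

Condition on all cells and on all earlier items. The second coordinate of the next item is still uniform in $[q]$, and so this item is a light repeat with probability at most $R^{-1/2}$. The second event therefore fails with probability at most

$$\sum_{f\ge1}\big(T\,2^LR^{-\delta L/2}\big)^f.$$

This is $o(1)$ because $\log T=O(N)$.

Assume both events and take $f\le K$ edges. Let $\mathcal B$ consist of the cells of more than $q/\sqrt R$ items of their list. Then $|\mathcal B|\le KL\sqrt R/q\le Rq$. By the first event, at most $\delta Lf+E$ items have cells in $\mathcal B$. Every other repeated item is a light repeat. So at most $2\delta Lf+E$ items repeat an earlier one. ∎

## 11. From Edges to Matrices: Proof of Main Result 3

Let $H$ be the $L\times L$ Sylvester–Hadamard matrix, scaled to be orthogonal. For each edge form $L$ vectors by placing the columns of $H$ on its points and zeros elsewhere. Let $X$ have all these vectors as columns, and put $W:=X^TX$. This matrix is SPSD and has unit diagonal. Its entries are multiples of $1/L$.

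**The yes case.** Let $\mathcal J$ consist of the $K$ columns of the matchings of Lemma 10.1. The outer products of the columns of one edge sum to the coordinate projector on that edge. Hence $M_{\mathcal J}$ is diagonal, and its entries count how often the points are covered.

At least $r$ entries are 1 or more. Each matching misses at most $2q^2/N$ of the $q^2$ points, and so at least $(1-2c/N)r$ entries equal $c$. Therefore, with probability $1-o(1)$,

$$S_{\max}/r\ge V_{\max}^{1/r}\ge c^{1-2c/N}=c-o(1).\tag{11.1}$$

**The no case.** Assume the conclusion of Lemma 10.2 and take any set $\mathcal J$ of $K$ columns. Let them come from edges $e_1,\dots,e_f$, where $e_i$ supplies $m_i$ columns and $L\ge m_1\ge\dots\ge m_f\ge1$. Let $d_i$ be the number of points of $e_i$ that lie in earlier edges.

Lemma 10.2 gives $d_1+\dots+d_j\le2\delta Lj+E$ for every $j$. Put $m_{f+1}:=0$ and sum by parts:

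$$\sum_im_id_i=\sum_j(m_j-m_{j+1})\sum_{i\le j}d_i\le2\delta LK+LE.$$

Write $X_{:,\mathcal J}=Y+Z$, where $Z$ keeps, in the columns of $e_i$, just the entries at those $d_i$ points. Every nonzero entry of $X$ has square $1/L$, and so

$$\|Z\|_F^2\le2\delta K+E=o(r).$$

In $Y$, the columns from different edges have disjoint supports. Those from one edge form a submatrix of $H$, padded with zero rows. Hence $\|Y\|\le1$.

The Euclidean norm of the vector of the $r$ largest singular values is a matrix norm. Thus $\sqrt{S(\mathcal J)}\le\sqrt r+\|Z\|_F$ for every $\mathcal J$, and

$$V_{\max}^{1/r}\le S_{\max}/r\le1+o(1).\tag{11.2}$$

**Conclusion.** The order of $W$ and the time needed to construct it are $2^{O(\ell\log N)}=2^{O(m/\log m)}$. If $W$ has order less than $K$, answer "no". Otherwise run either of the algorithms excluded by Theorem 8.1.

In the yes case, (11.1) shows that with probability at least $2/3-o(1)$ its output satisfies

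$$S(\mathcal I)/r\ge\frac{c-o(1)}{c-\gamma}>1+\gamma/c.$$

In the no case, (11.2) holds with probability $1-o(1)$. We distinguish the two outcomes by approximating $S(\mathcal I)$, in time polynomial in the size of $W$. A constant number of repetitions then decides satisfiability with bounded error in time $2^{o(m)}$, contrary to rETH. ∎

**Remark 11.1.** Bordering $W$ with an identity block preserves (11.1) and (11.2), since the new columns can be included in $Y$. So Theorem 8.1 also holds when $n$ exceeds any fixed power of $K$, which includes the range where Algorithm 1 runs at sublinear cost.

# Appendix: Hard inputs for sublinear cost algorithms

Let $c\ge2$ be an integer, $K=cr$, and $n\ge4K$. We show that a deterministic algorithm reading fewer than $n^2/(16c)$ entries cannot guarantee any factor less than $c^r$.

Run the algorithm on the identity matrix, and let $\mathcal I$ be its output. Join two distinct indices if it has read an entry at their intersection. Any set of $n'\ge n/2$ indices spans $e\le n'^2/(4c)$ joined pairs. By Turán's theorem this set contains at least $n'^2/(2e+n')\ge c$ indices no two of which are joined.

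Since $n-2K\ge n/2$, we can successively choose $r$ disjoint such sets of size $c$ outside $\mathcal I$. Fill the corresponding principal blocks with ones. The new matrix is SPSD and agrees with the identity on every entry read, so the output is again $\mathcal I$. Now $V(\mathcal I)=1$, whereas $V_{\max}=c^r$.
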